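# Learning New Features in Polynomial Time With Few New Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*— When $m$ features are added to a data stream that already has $d$, the labeled history lacks the new features, and few labeled instances contain them. Retraining a linear classifier to error $\varepsilon$ takes $\Omega(d/\varepsilon)$ new labels. We ask when an efficient algorithm can use the history instead. For linearly separable data from an arbitrary distribution, we give an algorithm that needs $O((m/\varepsilon)\log(1/\varepsilon))$ new labels, together with the history and unlabeled new instances. This number does not depend on $d$ or on the margin $\gamma$, and it is optimal up to the logarithm. For every fixed $m$, the running time is polynomial in $d$, $1/\varepsilon$, and $\log(1/\gamma)$. We also prove that, under subexponential hardness of learning with errors, every learner needs either time or new labels nearly exponential in $m$. The two results meet when the new weights are proportional to integers of size $\mathrm{poly}(m)$. In that case, history can replace new labels in polynomial time for $m=O(\log d/\log\log d)$, and it cannot for $m=(\log d)^{1+\eta}$, for any fixed $\eta>0$.**

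***Index Terms*— Blocky trapezoidal data streams, computational complexity, ellipsoid method, label complexity, linear classification.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $p=(x,z)$ | Instance with $d$ old and $m$ new features; $D=d+m$. |
| $\theta=(w,v)$, $h_\theta$ | Old and new weights; the classifier $\operatorname{sign}\langle\theta,p\rangle$. |
| $\theta^*=(w^*,v^*)$, $\gamma$ | Target and its margin. |
| $L$ | $\lceil\log_2(8D/\gamma)\rceil$. |
| $s_\theta(p)$ | $\lvert\langle\theta,p\rangle\rvert+\gamma$. |
| $E$, $E^\circ$ | Ellipsoid and its shrunken copy. |
| $\operatorname{wd}_C(\Delta)$ | $\max_{v,v'\in C}\langle v-v',\Delta\rangle$, the width of $C$ along $\Delta$. |

## I. Introduction

A monitoring network that has run for years owns a large labeled archive. When a few sensors are added, their readings accumulate quickly, but labels for these readings arrive slowly. Gu, Qian, and Hou [1] call such data a blocky trapezoidal stream. They point out that the latest block is often too small to train on, and their algorithm IIF reuses the earlier blocks. In experiments, it usually beats retraining on the last block. Their theorems bound the losses of the separate classifiers that IIF keeps for each group of features. They do not bound the error of the fused classifier or the number of labels saved. The question that motivates their work therefore remains: *can an efficient algorithm learn the full classifier while paying new labels only for the new features?*

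There is a reason for hope. At a given value $x$ of the old features, the history tells us what fraction of the instances are positive. Unlabeled data tell us how the new features $z$ are distributed there. The new weights $v^*$ rank these instances, and so determine which of them are positive. Only $m$ parameters seem to be missing.

Three obstacles stand between this observation and an algorithm. First, no value of $x$ need ever repeat. Second, $v^*$ may be needed to so many digits that it cannot be enumerated, even for $m=2$. Third, the missing features act on the history as label noise whose rate can be exactly one half, so linear programming does not apply.

Our contributions are as follows.

1) We overcome these obstacles for every distribution. For each fixed $m$, a polynomial-time algorithm returns an accurate linear classifier from $O((m/\varepsilon)\log(1/\varepsilon))$ new labels, even when the margin is exponentially small (Theorem 1).
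2) We show that a nearly exponential dependence on $m$ is necessary under a standard lattice assumption, whatever type of classifier is returned (Theorem 2).
3) For new weights of logarithmic precision, we locate the boundary of efficient reuse of history at $m=(\log d)^{1+o(1)}$ (Corollary 1).

Section II reviews earlier work, and Section III states the problem. Section IV describes the algorithm, which Section V analyzes. Section VI compares the result with its baselines, and Section VII concludes.

## II. Related Work

### A. Learning From Fixed Feature Space

With complete examples, linear programming learns a halfspace from $O((D/\varepsilon)\log(1/\varepsilon))$ labels [2], and $\Omega(D/\varepsilon)$ are necessary [3]. Random classification noise can be handled in polynomial time without a large margin [4], [5], [6]. From these works we take the idea of averaging rescaled examples to obtain an update or an ellipsoid cut. Adversarial label noise makes learning hard under average-case assumptions [7], [8], [9]. Our lower bound uses their device of a polynomial that agrees with a periodic function except on rare tails. The additional step is to make the full problem noiseless by means of a few new features.

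Several other tools are borrowed. The determinant exchange in Lemma 1 is the one used for barycentric spanners [10]. Lemma 2 is a relative-error analogue of containers for halfspaces [11]. Lemma 5 combines Manski's differencing of instances with a common effect [12], the simulation of auxiliary information by boosting [13], and minimum-distance selection [14].

### B. Learning From Dynamic Feature Space

Trapezoidal streams were introduced in [15] and extended to blocks in [1]. Safe use of added features is studied in [16]. These works give no bound on the number of new labels that is independent of $d$.

Two recent results are closest to ours. Risebrow and Berrett [17] obtain minimax rates for linear regression with a missing block of covariates and show that unlabeled data reduce the effective dimension. They assume sub-Gaussian, well-conditioned covariates that satisfy a small-ball condition. Kou, Wang, and Meka [18] learn halfspaces from randomly erased labeled examples and complete unlabeled ones. Their method estimates the correlation of the label with every feature, so in our setting its guarantee requires a number of new labels polynomial in $1/\gamma$. We know of no earlier polynomial-time, distribution-free algorithm whose use of new labels is independent of both $d$ and $\gamma$.

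## III. Preliminaries

Instances $p=(x,z)$ are drawn independently from an unknown distribution on $[-1,1]^d\times[-1,1]^m$, with $d,m\ge1$. The label $y\in\{-1,1\}$ satisfies
$$y\langle\theta^*,p\rangle\ge\gamma\quad\text{almost surely},\qquad \|\theta^*\|_2\le1,$$
for a known $\gamma\in(0,1]$. We put $\operatorname{sign}0=1$ and $\operatorname{err}(h)=\Pr[h(p)\ne y]$. If one coordinate is constant, every halfspace on inputs of polynomial bit length has such a margin with polynomial $L$. A running time polynomial in $L$ therefore needs no large-margin assumption.

The learner may draw three kinds of examples:

- *historical* examples $(x,y)$;
- *unlabeled* examples $(x,z)$;
- *complete* examples $(x,z,y)$, each of which costs one new label.

In a stream with many rounds, the history can be any large earlier block, and $z$ collects the features added since then.

Time counts draws and real arithmetic operations, including square roots. For rational inputs, the usual rounding of the ellipsoid method [19] applies, and we do not track it. Every estimate below uses fresh examples. By Hoeffding's inequality, all estimates made by an algorithm are simultaneously accurate with probability $0.99$, at a logarithmic extra cost. An algorithm is stopped if it exceeds its stated time bound.

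For an ellipsoid $E=\{c+Au:\|u\|_2\le1\}$, put
$$\|g\|_E=\|A^{T}g\|_2,\qquad E^\circ=\{c+Au:\|u\|_2\le 1/(4D)\}.$$
Then $|\langle\theta'-\theta,g\rangle|\le2\|g\|_E$ for all $\theta,\theta'\in E$. We use four standard facts.

*Fact 1 (shallow cuts [19]):* For $g\ne0$, the set $\{\theta\in E:\langle\theta-c,g\rangle\ge-\|g\|_E/(2D)\}$ lies in an efficiently computable ellipsoid of volume at most $e^{-1/(8(D+1))}\operatorname{vol}E$. Passing to this ellipsoid is called *cutting along $g$*.

*Fact 2 (nets [2]):* Suppose that a family of sets has at most $\Pi(n)$ traces on any $n$ points. For $n\ge8/\beta$, the probability that $n$ independent points miss some member of mass greater than $\beta$ is at most $2\Pi(2n)2^{-\beta n/2}$.

*Fact 3 (packing [20]):* In a class of VC dimension at most $m$, any collection of sets whose pairwise symmetric differences have probability at least $\beta$ has size at most $e(m+1)(2e/\beta)^m$.

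*Fact 4 (arrangements):* Any $n$ affine functions on $\mathbb R^k$ have at most $(n+1)^k$ sign patterns. A point realizing each pattern can be found in total time $(n+1)^{O(k)}$.

Only the lower bound uses the following assumption on learning with errors (LWE) [21]. Subexponential assumptions of this kind also underlie [8] and [9].

*Assumption 1:* There are powers of two $q=q(\ell)\le\mathrm{poly}(\ell)$ and distributions of an integer error $e$ with $|e|\le q/8$ such that the following holds for every $\alpha<1$. No algorithm running in time $2^{\ell^\alpha}$ distinguishes, with constant advantage, independent samples $(a,\langle a,\sigma\rangle+e\bmod q)$ from uniform samples in $\mathbb Z_q^{\ell+1}$. Here $a$ and the fixed secret $\sigma$ are uniform in $\mathbb Z_q^\ell$.

## IV. Our Proposed Approach

The method has three parts. The first fills in the features missing from the history. The second uses the filled-in history to drive an ellipsoid method, which produces a list of classifiers. The third shortens the list before any new label is requested.

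### A. Imputation Strategy

We maintain a finite set $F$ of weight vectors. Initially, it consists of the $m$ vectors that read off the coordinates of $z$. A *frame* is a tuple $\theta_1,\dots,\theta_m\in F$ whose new weights $v_1,\dots,v_m$ are linearly independent. Its *vertex at $x$* is the unique $o\in\mathbb R^m$ with $\langle\theta_i,(x,o)\rangle=0$ for all $i$. Let $Z(x)$ be the set of all vertices at $x$ that lie in $[-3m,3m]^m$. It contains $0$.

Given the current classifier $\theta$, we impute the vertex closest to its boundary:
$$\hat z(x)=\operatorname*{arg\,min}_{o\in Z(x)}|\langle\theta,(x,o)\rangle|,\qquad \hat p=(x,\hat z(x)).\tag{1}$$
Ties are always broken by a fixed rule. The quality of $F$ at a complete instance is measured by
$$V_F(p)=\min_{\text{frames}}\frac{\prod_{i=1}^m s_{\theta_i}(p)}{|\det(v_1,\dots,v_m)|}.\tag{2}$$
We say that $\theta$ *halves* $p$ if $V_{F\cup\{\theta\}}(p)<V_F(p)/2$. This can be checked without a label. A classifier that halves many instances is added to $F$. For any other classifier, the imputation (1) will prove to be good enough.

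For the frame attaining (2), let $o(p)$ be its vertex at $x$, and let $f_1,\dots,f_m$ be the basis dual to $v_1,\dots,v_m$. Put $\Delta_i=\langle\theta_i,p\rangle f_i$, so that $z-o(p)=\sum_{i=1}^m\Delta_i$. Define
$$\Gamma(p)=\{\Delta_1,\dots,\Delta_m\}\cup\{o(p)-o':o'\in Z(x)\}.$$

### B. Update Strategy

For $\varepsilon\in(0,1/2)$, set
$$\delta=\frac{\varepsilon^2}{10^5D^5},\qquad\lambda=\frac1{320m^2},\qquad r=\frac{\lambda\gamma}{6D^2},\qquad K=\Big\lceil\frac{mL}\delta\Big\rceil,$$
$$J=8D(D+1)\ln(2/r),\qquad I=\lceil8J+8\ln(100(K+1))\rceil.$$

We do not guess the digits of $v^*$. We only guess its inner products with the vectors in $\Gamma(p)$, up to a small relative error. Draw an unlabeled sample $S$, of the size given in Lemma 2, and let $\Gamma_S=\bigcup_{p\in S}\Gamma(p)$. Form the grid of numbers $\pm\gamma((1+\lambda)^j-1)$, $j=0,1,\dots$, continued until it passes $6m^2$.

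Enumerate all $\hat v\in[-1,1]^m$ that solve $m$ independent equations. Each equation either sets a coordinate of $\hat v$ to $\pm1$ or sets $\langle\hat v,\Delta\rangle$ to a grid value for some $\Delta\in\Gamma_S$. Each $\hat v$ gives a *candidate polytope*
$$C=\big\{\hat v+u:\ \|u\|_\infty\le3,\ \ |\langle u,\Delta\rangle|\le2\lambda(|\langle\hat v,\Delta\rangle|+\gamma)\ \text{ for all }\Delta\in\Gamma_S\big\}.\tag{3}$$

For each candidate, we run an ellipsoid method with the update direction
$$G=\tfrac12\,\mathbb E\big[(y-h_\theta(p))\,\phi(x)\big],\qquad \phi(x)=\hat p/\|\hat p\|_E,\tag{4}$$
where $\phi(x)=0$ if $\hat p=0$. Since $\phi$ depends only on $x$, the history estimates $\mathbb E[y\phi(x)]$, and unlabeled data estimate $\mathbb E[h_\theta(p)\phi(x)]$.

**Algorithm 1** Building a List Without New Labels

1. Initialize $F$ as above, and set $H=\emptyset$.
2. Start a *phase*: draw a fresh sample $S$ and build the candidate polytopes.
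3. For each candidate $C$, let $E$ be the ball of radius $2$ about the origin, and perform $I$ iterations of the following steps.
   - (a) If some $(w,v)\in E^\circ$ violates a defining inequality $\langle v,a\rangle\ge t$ of $C$, cut along $(0,a)$ and end the iteration.
   - (b) Draw $u$ uniformly from $[-1/(4D^2),1/(4D^2)]^D$. Set $\theta=c+Au\in E^\circ$, and add $h_\theta$ to $H$.
   - (c) Estimate $\Pr[\theta\text{ halves }p]$ within $\delta/2$. If the estimate is at least $3\delta/2$, add $\theta$ to $F$ and go to step 2.
   - (d) Compute an estimate $\hat G$ with $\|\hat G-G\|_E\le\delta$. If $\|\hat G\|_E\ge36D\delta$, cut along $\hat G$.
4. Return $H$.

### C. Budget Strategy

Choosing directly from $H$ would take a number of labels that grows with $d$ and $L$. We therefore prune $H$ first.

For each $x$, choose one representative $z'\in\mathbb R^m$ of each possible pattern $(h(x,z'))_{h\in H}$. We maintain a distribution $\pi(\cdot\mid x)$ on these representatives, initially uniform. It is evaluated at any $x$ by replaying the updates below. For a pair $h,h'\in H$ with new weights $v,v'$, let $\pi_+(x)$ be the probability under $\pi(\cdot\mid x)$ that $h(x,z')>h'(x,z')$, and let $\pi_-(x)$ be that of the reverse inequality. Define
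$$\psi_{hh'}(x)=\frac{\pi_+(x)-\pi_-(x)}{\pi_+(x)+\pi_-(x)},\qquad
\rho(h,h')=\Pr\big[\mathbf 1\{\langle v,z-z'\rangle>0\}\ne\mathbf 1\{\langle v',z-z'\rangle>0\}\big].$$
Here $0/0=0$, $(x,z)$ is a random instance, and $z'\sim\pi(\cdot\mid x)$. An instance is *missed* for this pair if $h(p)\ne h'(p)$ and $\pi_+(x)+\pi_-(x)<\varepsilon/4$.

**Algorithm 2** Pruning the List Without New Labels

1. Estimate the missed mass of every pair within $\varepsilon/2$. If some estimate is at least $3\varepsilon/2$, update $\pi$ for that pair and repeat this step. The update acts at every $x$ with $\pi_+(x)+\pi_-(x)<\varepsilon/4$. It doubles the weights of the representatives on which the pair disagrees, and then renormalizes.
2. Estimate $\frac12\mathbb E[(h(p)-y)\psi_{hh'}(x)]$ within $\varepsilon$ for all pairs. Discard $h$ if, for some $h'$, the estimate exceeds $2\varepsilon$ in absolute value.
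3. Estimate $\rho$ within $\varepsilon^2$. Return a maximal set $H'$ of survivors whose pairwise estimates exceed $2\varepsilon^2$.

The final classifier is the member of $H'$ with the fewest mistakes on the complete examples.

## V. Theoretical Analysis

Five lemmas lead to the upper bound. Lemmas 1–3 show that (4) gives a valid cut, and Lemmas 4 and 5 analyze the two algorithms. The lower bound comes afterward.

Let $\mathcal B$ be the ball of radius $r$ about $\theta^*$. Every $\theta'\in\mathcal B$ satisfies $y\langle\theta',p\rangle\ge\gamma/2$ almost surely.

*Lemma 1:* All vectors of $\Gamma(p)$ lie in $[-6m,6m]^m$. If $\theta=(w,v)$ does not halve $p$, then $z-\hat z(x)=\sum_{i=0}^m\Delta_i$ with $\Delta_i\in\Gamma(p)$ and
$$\sum_{i=0}^m\big(|\langle v,\Delta_i\rangle|+\gamma\big)\le10m\,s_\theta(p).\tag{5}$$

*Proof:* Take the frame attaining (2) and any $\theta=(w,v)$. Replacing $\theta_i$ by $\theta$ multiplies the determinant by $\langle v,f_i\rangle$. If this number is nonzero, the result is a frame of $F\cup\{\theta\}$. In either case,
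$$|\langle v,\Delta_i\rangle|\le|\langle v,f_i\rangle|\,s_{\theta_i}(p)\le s_\theta(p)\,\frac{V_F(p)}{V_{F\cup\{\theta\}}(p)}.\tag{6}$$
Apply (6) to the coordinate vectors, which already belong to $F$. This gives $\|\Delta_i\|_\infty\le2$, and hence $\|o(p)\|_\infty\le2m+1\le3m$. Thus $o(p)\in Z(x)$, and the first claim follows.

If $\theta$ does not halve $p$, then (6) gives $|\langle v,\Delta_i\rangle|\le2s_\theta(p)$ for $1\le i\le m$. Therefore $|\langle\theta,(x,o(p))\rangle|\le(2m+1)s_\theta(p)$. By (1), the same bound holds for $|\langle\theta,\hat p\rangle|$. So $\Delta_0=o(p)-\hat z(x)$ satisfies $|\langle v,\Delta_0\rangle|\le(4m+2)s_\theta(p)$. Since $\gamma\le s_\theta(p)$, the sum in (5) is at most $(7m+3)s_\theta(p)$. ■

*Lemma 2:* Fix $F$ with $|F|\le K+m$. For a sample $S$ of size $\mathrm{poly}(D,L,1/\varepsilon)$, the following holds with probability at least $1-1/(100(K+1))$. Some candidate $C$ contains the new weights of every point of $\mathcal B$. Moreover, for all $p$ outside a set of mass $\delta$,
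$$\operatorname{wd}_C(\Delta)\le\frac{|\langle v,\Delta\rangle|+\gamma}{40m}\qquad\text{for all }v\in C,\ \Delta\in\Gamma(p).\tag{7}$$

*Proof:* For $\hat v,u\in\mathbb R^m$, let $U(\hat v,u)$ be the set of instances $p$ for which some $\Delta\in\Gamma(p)$ has $|\langle u,\Delta\rangle|>2\lambda(|\langle\hat v,\Delta\rangle|+\gamma)$. We have $|\Gamma(p)|\le Q:=m+(K+m)^m$. On $n$ instances, membership in $U(\hat v,u)$ is determined by the signs of $4nQ$ affine functions of $(\hat v,u)$. Hence there are at most $(4nQ+1)^{2m}$ traces. By Fact 2, with the stated sample size and probability, every set $U(\hat v,u)$ that misses $S$ has mass at most $\delta/m$.

For each $\Delta\in\Gamma_S$, choose a closed grid interval containing $\langle v^*,\Delta\rangle$. The points of $[-1,1]^m$ whose inner products lie in all these intervals form a nonempty polytope. Let $\hat v$ be one of its vertices. It is among the enumerated points. A grid interval containing $t$ has length at most $\lambda(|t|+\gamma)$, so
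$$|\langle v^*-\hat v,\Delta\rangle|\le\lambda(|\langle\hat v,\Delta\rangle|+\gamma)\qquad\text{for all }\Delta\in\Gamma_S.$$
Since $r\|\Delta\|_2\le\lambda\gamma$, the polytope $C$ in (3) contains the ball of radius $r$ about $v^*$.

The set $C-\hat v$ is a symmetric convex body. Choose $u_1,\dots,u_m$ in it with the largest absolute determinant. By Cramer's rule, each of its points equals $\sum_it_iu_i$ with all $|t_i|\le1$. The sets $U(\hat v,u_i)$ miss $S$, so their union has mass at most $\delta$. For $p$ outside this union, $\Delta\in\Gamma(p)$, and $v\in C$,
$$|\langle v-\hat v,\Delta\rangle|\le2m\lambda\,(|\langle\hat v,\Delta\rangle|+\gamma).$$
As $2m\lambda\le1/2$, this implies $|\langle\hat v,\Delta\rangle|+\gamma\le2(|\langle v,\Delta\rangle|+\gamma)$. Hence $\operatorname{wd}_C(\Delta)\le8m\lambda(|\langle v,\Delta\rangle|+\gamma)$, which is (7). ■

*Lemma 3:* Let $C$ be as in Lemma 2. Suppose that $\mathcal B\subseteq E$, that the new weights of every point of $E^\circ$ lie in $C$, and that $\theta\in E^\circ$ halves a mass of at most $2\delta$. Then every $\theta'\in\mathcal B$ satisfies
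$$\langle\theta'-\theta,G\rangle\ge\frac1{6D}\,\mathbb E\left[\mathbf 1\{h_\theta(p)\ne y\}\,\frac{|\langle\theta'-\theta,p\rangle|}{\|p\|_E}\right]-7\delta.\tag{8}$$

*Proof:* Width is subadditive. By (5) and (7), all instances outside a set of mass $3\delta$ satisfy
$$\operatorname{wd}_C(z-\hat z(x))\le s_\theta(p)/4.\tag{9}$$
Let $p$ satisfy (9) and be misclassified by $h_\theta$. Put $t=y\langle\theta'-\theta,p\rangle$. Then
$$s_\theta(p)/2\le|\langle\theta,p\rangle|+\gamma/2\le t\le2\|p\|_E.$$
The new weights of both $\theta$ and $\theta'$ lie in $C$. Hence, by (9),
$$y\langle\theta'-\theta,\hat p\rangle\ge t-s_\theta(p)/4\ge t/2.$$
The width of $E^\circ$ along $p-\hat p=(0,z-\hat z(x))$ equals $\|p-\hat p\|_E/(2D)$, and it is at most the width in (9). Therefore
$$\|\hat p\|_E\le\|p\|_E+Ds_\theta(p)/2\le3D\|p\|_E.$$
Together, these bounds give $y\langle\theta'-\theta,\phi(x)\rangle\ge t/(6D\|p\|_E)$.

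Now $G=\mathbb E[\mathbf 1\{h_\theta(p)\ne y\}\,y\phi(x)]$. On the exceptional set, $y\langle\theta'-\theta,\phi(x)\rangle\ge-2$, while $|\langle\theta'-\theta,p\rangle|/(6D\|p\|_E)\le1/6$. This set therefore costs at most $3\delta(2+1/6)\le7\delta$. ■

*Lemma 4:* With probability at least $0.97$, Algorithm 1 finishes in time $(DL/\varepsilon)^{O(m^2)}$, and $H$ contains a classifier of error at most $\varepsilon$.

*Proof:* We work on the event that all estimates are accurate.

Every vector in $F$ has $\|v\|_\infty\le4$. By Hadamard's inequality and the presence of the coordinate frame,
$$\big(\gamma/(4\sqrt m)\big)^m\le V_F(p)\le2^m.$$
Thus $\mathbb E\log_2V_F(p)$ ranges over an interval of length at most $mL$. Enlarging $F$ never increases $V_F(p)$, and each addition in step (c) halves a mass of at least $\delta$. So there are at most $K$ additions and $K+1$ phases. The grid has $O(L/\lambda)$ values, and $|\Gamma_S|\le(DL/\varepsilon)^{O(m)}$. Each phase therefore has $(DL/\varepsilon)^{O(m^2)}$ candidates, which proves the time bound.

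Lemma 2 holds in all phases except with probability $0.01$. Consider, in any phase, the run on the candidate $C$ that it provides. We claim that $\mathcal B\subseteq E$ throughout this run. The claim holds initially.

Suppose that step (a) cuts along $g$ because of a point $\theta^\circ\in E^\circ$. All $\theta'\in\mathcal B$ satisfy the violated inequality, so
$$\langle\theta'-c,g\rangle\ge\langle\theta^\circ-c,g\rangle\ge-\|g\|_E/(4D).$$
If step (d) is reached, the hypotheses of Lemma 3 hold, and $\langle\theta'-\theta,\hat G\rangle\ge-9\delta$ for all $\theta'\in\mathcal B$. When this step cuts,
$$\langle\theta'-c,\hat G\rangle\ge-9\delta-\|\hat G\|_E/(4D)\ge-\|\hat G\|_E/(2D).$$
By Fact 1, both kinds of cut retain $\mathcal B$. Comparing volumes shows that the run makes at most $J$ cuts.

It remains to show that an inaccurate classifier is likely to cause a cut. Put $\tau=\varepsilon/(16D^3)$, and call $p$ *thin* if $|\langle\theta^*-\theta,p\rangle|\le\tau\|p\|_E$. For fixed $p$, the ratio $\langle\theta^*-\theta,p\rangle/\|p\|_E$ is a constant minus the inner product of $u$ with a unit vector. Some coordinate of that vector has absolute value at least $1/D$, so the ratio has density at most $2D^3$. Thus $p$ is thin with probability at most $\varepsilon/4$. By Markov's inequality, the thin instances have mass at most $\varepsilon/2$ with probability at least $1/2$.

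Call an iteration *useful* if this event occurs or if step (a) cuts. Suppose that a useful iteration reaches step (d) with $\operatorname{err}(h_\theta)>\varepsilon$. Applying (8) with $\theta'=\theta^*$ gives
$$2\|G\|_E\ge\frac{\varepsilon\tau}{12D}-7\delta,\qquad\text{so}\qquad\|\hat G\|_E\ge\frac{\varepsilon^2}{384D^4}-5\delta\ge36D\delta.$$
Every useful iteration therefore cuts, starts a new phase, or lists a classifier of error at most $\varepsilon$.

Given the past, each iteration is useful with probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability that the run completes with at most $I/4$ useful iterations is at most $e^{-I/8}\le1/(100(K+1))$. Take a union bound over the phases. In the last phase the run completes, and $I/4>J$. It must therefore list an accurate classifier. ■

*Lemma 5:* Suppose that some $g\in H$ has error at most $\varepsilon$. With probability at least $0.99$, Algorithm 2 finishes in time $(|H|+1)^{O(m)}\mathrm{poly}(D,1/\varepsilon)$. Its output has size at most $e(m+1)(2e/\varepsilon^2)^m$ and contains a classifier of error at most $33\varepsilon$.

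*Proof:* Assume that all estimates are accurate. Let $\Phi$ be the expected natural logarithm of the weight that $\pi(\cdot\mid x)$ gives to the pattern of $p$. By Fact 4, initially $\Phi\ge-m\ln(|H|+1)$, and always $\Phi\le0$. An update doubles this weight on a mass of at least $\varepsilon$, and it divides all weights by at most $1+\varepsilon/4$. It therefore raises $\Phi$ by at least $\varepsilon\ln2-\varepsilon/4>\varepsilon/3$. Hence there are at most $3m\ln(|H|+1)/\varepsilon$ updates, which gives the time bound. Afterward, every pair has missed mass at most $2\varepsilon$.

Fix a pair $h,h'$, write $\psi=\psi_{hh'}$, and let $P_+=\{h(p)>h'(p)\}$ and $P_-=\{h(p)<h'(p)\}$. Then
$$\Pr[h\ne h']-\tfrac12\mathbb E[(h-h')\psi]=\mathbb E\big[\mathbf 1_{P_+}(1-\psi)+\mathbf 1_{P_-}(1+\psi)\big].$$
Missed instances contribute at most $4\varepsilon$ to the right-hand side. On the other instances of $P_+\cup P_-$, we have $1-\psi\le8\pi_-/\varepsilon$ and $1+\psi\le8\pi_+/\varepsilon$.

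If $(x,z)\in P_+$ and $(x,z')\in P_-$, the old features cancel when we subtract scores, and
$$\langle v,z-z'\rangle>0>\langle v',z-z'\rangle.$$
The opposite case is symmetric. Hence $\mathbb E[\mathbf 1_{P_+}\pi_-+\mathbf 1_{P_-}\pi_+]\le\rho(h,h')$, and
$$\Pr[h\ne h']\le\tfrac12\mathbb E[(h-h')\psi_{hh'}]+4\varepsilon+8\rho(h,h')/\varepsilon.\tag{10}$$

For every function $\psi$ bounded by $1$ in absolute value, $\frac12|\mathbb E[(g-y)\psi]|\le\varepsilon$. Thus $g$ survives step 2, and every survivor $h$ has $\frac12\mathbb E[(h-g)\psi_{hg}]\le4\varepsilon$. By maximality, some $h\in H'$ has $\rho(h,g)\le3\varepsilon^2$. For this $h$, (10) gives $\Pr[h\ne g]\le32\varepsilon$.

Distinct members of $H'$ have $\rho\ge\varepsilon^2$. Homogeneous halfspaces in $\mathbb R^m$ have VC dimension $m$, so Fact 3 bounds $|H'|$. ■

*Theorem 1:* For every distribution and target as in Section III and every $\varepsilon\in(0,1/2)$, the proposed method, run with accuracy $\varepsilon/200$, returns a linear classifier of error at most $\varepsilon$ with probability at least $0.9$. It uses
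$$O\Big(\frac m\varepsilon\log\frac1\varepsilon\Big)$$
complete examples. Its running time, which includes all historical and unlabeled draws, is $(DL/\varepsilon)^{O(m^3)}$.

*Proof:* Put $\varepsilon'=\varepsilon/200$. By Lemmas 4 and 5, with probability at least $0.96$ we have $\ln|H'|=O(m\log(1/\varepsilon))$, and some member of $H'$ has error at most $33\varepsilon'$. Draw $n$ complete examples. By the Chernoff bounds, this member has empirical error at most $66\varepsilon'$, except with probability $e^{-11\varepsilon'n}$. A member with error above $200\varepsilon'$ has empirical error above $100\varepsilon'$, except with probability $e^{-25\varepsilon'n}$. A union bound with $n=O(\ln(2|H'|)/\varepsilon)$ completes the proof. ■

The running time in Theorem 1 grows quickly with $m$. The next theorem shows that it cannot be made polynomial in $m$, even if far more labels are allowed. We say that the new weights have *height $W$* if $v^*$ is a real multiple of an integer vector with entries in $[-W,W]$.

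*Theorem 2:* Suppose that Assumption 1 holds, and fix $\eta\in(0,1)$. No learner that uses time $2^{m^{1-\eta}}\mathrm{poly}(d)$ and at most $2^{m^{1-\eta}}$ complete examples attains error at most $1/5$ with probability at least $2/3$ on all problems of Section III. The learner may return any classifier that can be evaluated within this time. The statement holds even for problems with Boolean features, margin $\gamma=d^{-4}$, new weights of height $\mathrm{poly}(m)$, and
$$\log_2d\le m\le(\log_2d)^{1+\eta}.$$

*Proof:* We build a problem whose historical labels are fair coins, and in which accurate prediction amounts to decrypting LWE ciphertexts. Let $\ell$ be large, and put
$$R=\lceil\ell^{1-\eta/3}\rceil,\qquad N=(\ell+1)\log_2q,\qquad d=(N+1)^{4R+1},\qquad m=N+2.$$
Since $\log d=\Theta(R\log\ell)$ and $\ell\le m=O(\ell\log\ell)$, the stated range of $m$ holds.

*The hidden linear form.* Given an LWE sample $(a,b)$, draw a uniform bit $\mu$ and put $b'=b+\mu q/2\bmod q$. Let $\xi\in\{0,1\}^N$ list the binary digits of $(a,b')$. Write $a_{ij}$ for the digit of $a_i$ with place value $2^j$, and let $c_{ij}\in[0,1)$ be the fractional part of $-2^j\sigma_i/q$. The quantity
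$$u=\frac{b'}q+\sum_{i,j}c_{ij}a_{ij}-\Big\lfloor\frac12\sum_{i,j}c_{ij}\Big\rfloor$$
is an affine function of $\xi$. It is congruent to $\mu/2+e/q$ modulo $1$, so $|u-k-\mu/2|\le1/8$ for some integer $k$. The digits $a_{ij}$ are independent and uniform. By Hoeffding's inequality,
$$\Pr[|u|>R]\le\beta:=2\exp\big(-2(R-2)^2/N\big).$$
As $R^2/N=\Omega(\ell^{1-2\eta/3}/\log\ell)$, we have $2^{m^{1-\eta}}\beta\to0$.

*Two functions with the same sign.* Define
$$P=\prod_{j=-2R-1}^{2R-1}\Big(u-\frac j2-\frac14\Big),\qquad M=u+R+\frac12-\mu\Big(2R+\frac12\Big).$$
Count the negative factors among the $4R+1$ factors of $P$. If $\mu=0$, their number is even exactly when $k\ge-R$. If $\mu=1$, it is even exactly when $k\ge R$. These are also the conditions for $M>0$. Hence
$$\operatorname{sign}P=\operatorname{sign}M\ \text{ always},\qquad\operatorname{sign}P=(-1)^\mu\ \text{ if }|u|\le R.\tag{11}$$
Furthermore, $|M|\ge3/8$ and $|P|\ge8^{-(4R+1)}\ge1/d$.

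*The learning problem.* The old features are $x=(1,\xi)^{\otimes(4R+1)}\in\{0,1\}^d$. Each factor of $P$ has coefficients of total absolute value at most $(N+1)^2$. Thus $P=\langle w,x\rangle$ with $\|w\|_1\le d^2$.

According to an independent fair coin, the new features are either $z=0$ or $z=(1,\xi,\mu)$. Choose $v$ so that $\langle v,(1,\xi,\mu)\rangle=-8d^2M$, and label the instances by $(w,v)$. By (11), the label is $\operatorname{sign}P$ if $z=0$, and it is $-\operatorname{sign}P$ otherwise.

All scores have absolute value at least $1/d$, and $\|(w,v)\|_2\le d^3$ for large $\ell$. After normalization, the margin is at least $d^{-4}$. The coefficients of $M$ are multiples of $1/q$ of size $O(N)$, so $v$ has height $\mathrm{poly}(m)$.

*The simulation.* The instance $(x,z)$ can be generated from $(a,b)$ without knowing $\sigma$. A historical label is a fair coin independent of $x$, because the two choices of $z$ give opposite labels. Both unlabeled and historical examples can therefore be simulated exactly. For a complete example, we report $(-1)^\mu$ if $z=0$, and $-(-1)^\mu$ otherwise. By (11), all of these labels are correct with probability $1-o(1)$.

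Run the supposed learner on the simulated examples, enforcing its resource bounds. Estimate $\Pr[h(x,0)\ne(-1)^\mu]$ for its output $h$ from $\ell$ fresh samples, and accept if the estimate is at most $0.45$.

On LWE samples, this probability is at most $2/5+\beta$ whenever the learner succeeds, so we accept with probability at least $2/3-o(1)$. On uniform samples, $\mu$ is independent of $x$. The probability then equals $1/2$, and we accept with probability $o(1)$. The total time is $2^{m^{1-\eta}}\mathrm{poly}(d)\le2^{\ell^{1-\eta/4}}$, which contradicts Assumption 1. ■

*Corollary 1:* If the new weights have a known height $W$, then error $\varepsilon$ is attained with probability at least $0.9$ in time $(2W+1)^m\,\mathrm{poly}(D,L,\log W,1/\varepsilon)$, from $O((m\log(2W)+\log(1/\varepsilon))/\varepsilon)$ complete examples.

Consequently, for height $\mathrm{poly}(m)$ and error $1/5$, polynomial time and $\mathrm{poly}(m)$ new labels suffice when $m=O(\log d/\log\log d)$. Under Assumption 1, they do not suffice over the range $m\le(\log_2d)^{1+\eta}$, for any $\eta>0$.

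*Proof:* For each nonzero integer vector $k\in[-W,W]^m$, run Algorithms 1 and 2 with the single new feature $\langle k,z\rangle/(mW)$, margin $\gamma/(2mW)$, and accuracy $\varepsilon/200$. Drop any call that exceeds the bounds of Lemmas 4 and 5. For some $k$, the vector $v^*$ is a multiple of $k$, and the two lemmas apply to that call. Each list has size $O(1/\varepsilon^2)$. Selecting from their union as in Theorem 1 proves the upper bound. The last claim follows from Theorem 2. ■

## VI. Comparisons

### A. Comparison With Retraining

A learner that ignores the history needs $\Omega(D/\varepsilon)$ new labels, even if it knows the distribution of the instances [3]. Theorem 1 replaces $D$ by $m$, up to a logarithm. No learner can save much more. Take $x=0$, and let $z$ be a coordinate vector with a uniformly random sign. The history then consists of fair coins, and [3] gives the lower bound $\Omega(m/\varepsilon)$ for $m\ge2$.

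### B. Comparison With Learning Without Unlabeled Data

Unlabeled instances are needed even for $m=1$. Let $x$ be the $i$th coordinate vector, with $i$ uniform. Let the weights $w_i=\pm1/2$ be independent and uniform, let $y$ be a fair coin, and put $z=y/2-w_i$. Then $y=\operatorname{sign}(\langle w,x\rangle+z)$, and the history is independent of $w$. After at most $d/2$ complete examples, at least half of the indices are unseen. At such an index, $z=0$ with probability $1/2$, and the label must then be guessed. The expected error is at least $1/8$.

### C. Streams With Vanishing Features

Gu, Qian, and Hou [1] also ask about features that vanish arbitrarily. Suppose that each historical instance lacks its own set of at most $m$ features, chosen independently of the data. Among any $n$ such instances, at least $n/(D+1)^m$ lack the same set. Treating this set as the new features shows that Theorem 1 continues to hold, with the same bounds.

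## VII. Conclusion

For separable data from any distribution, a fixed number of new features can be absorbed in polynomial time, with a number of new labels that is independent of the old dimension and the margin. Under subexponential LWE, slightly more than logarithmically many new features make this impossible. For new weights of polynomial height, the boundary is $m=(\log d)^{1+o(1)}$.

The polynomial exponents are large, so the algorithm establishes what is possible and is not intended for practice. The results also assume a fixed distribution and noiseless complete labels. For unrestricted new weights, the range between constant and logarithmic $m$ remains open. In particular, we do not know whether time $f(m)\,\mathrm{poly}(d,L,1/\varepsilon)$ is achievable for some function $f$.

## References

[1] S. Gu, Y. Qian, and C. Hou, "Learning with incremental instances and features," *IEEE Trans. Neural Netw. Learn. Syst.*, 2023, doi: 10.1109/TNNLS.2023.3236479.

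[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, no. 4, 1989.

[3] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Inf. Comput.*, vol. 82, no. 3, 1989.

[4] A. Blum, A. Frieze, R. Kannan, and S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, vol. 22, 1998.

[5] E. Cohen, "Learning noisy perceptrons by a perceptron in polynomial time," in *Proc. FOCS*, 1997.

[6] J. Dunagan and S. Vempala, "A simple polynomial-time rescaling algorithm for solving linear programs," *Math. Program.*, vol. 114, 2008.

[7] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *Proc. STOC*, 2016.

[8] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," in *Proc. NeurIPS*, 2022.

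[9] S. Tiegel, "Hardness of agnostically learning halfspaces from worst-case lattice problems," in *Proc. COLT*, 2023.

[10] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.

[11] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Near optimal distributed learning of halfspaces for two parties," in *Proc. COLT*, 2021.

[12] C. F. Manski, "Semiparametric analysis of random effects linear models from binary panel data," *Econometrica*, vol. 55, no. 2, 1987.

[13] D. Jetchev and K. Pietrzak, "How to fake auxiliary input," in *Proc. TCC*, 2014.

[14] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, no. 2, 1985.

[15] Q. Zhang, P. Zhang, G. Long, W. Ding, C. Zhang, and X. Wu, "Online learning from trapezoidal data streams," *IEEE Trans. Knowl. Data Eng.*, vol. 28, no. 10, 2016.

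[16] C. Hou, L.-L. Zeng, and D. Hu, "Safe classification with augmented features," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 41, no. 9, 2019.

[17] B. M. Risebrow and T. B. Berrett, "Semi-supervised linear regression with missing covariates," *arXiv:2602.13729*.

[18] Y. Kou, Y. Wang, and R. Meka, "Learning with erasures," *arXiv:2612.39885*.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin, Germany: Springer, 1988, ch. 3.

[20] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, no. 2, 1995.

[21] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, no. 6, 2009.
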